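# Predicting at All Horizons with Infinite Mixtures of Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite mixtures of Markov chains forecast how a population spreads over $N$ states. Maystre et al. [2022] estimate the forecast by averaging sampled chains, and show that $O(\varepsilon^{-2}\log N)$ samples give error $\varepsilon$ at one horizon. We determine how far this guarantee extends to many horizons. For small Euclidean error $\varepsilon$ at all horizons at once, with fixed high confidence, the worst-case number of samples is $\Theta(\varepsilon^{-2}N/\log N)$ in discrete time and $\Theta(\varepsilon^{-2}\log N)$ in continuous time. We also find the sharp dependence on the largest horizon and on the longest cycle of the transition graph. The upper bounds hold for every mixing distribution. The lower bounds use Dirichlet or gamma mixtures with small shape parameters. At constant error, the discrete-time order $N/\log N$ cannot be improved by choosing and weighting the $N$-state chains in any other way.

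## 1 INTRODUCTION

The output of a multistate analysis is usually a curve. A hospital wants the fraction of patients in remission as a function of time, and a company wants the same for its paying customers. Questions such as when the curve peaks, or when it first falls below a threshold, involve all horizons together.

Maystre et al. [2022] model such populations by giving each individual a Markov chain with random parameters. They compute the predictive state distribution efficiently and exactly when the only cycles of the transition graph are self-loops. For other graphs, their Algorithm 1 draws $L$ chains and averages their state distributions. By their Proposition 2, the error at any one horizon is below $\varepsilon$ with probability $1-\delta$ once $L>11\varepsilon^{-2}\log((N+1)/\delta)$. They interpret the procedure as replacing the infinite mixture by a finite one.

How large must this finite mixture be to reproduce the whole curve? A union bound over horizons up to $H$ adds a term of order $\varepsilon^{-2}\log H$, and says nothing when $H=\infty$. Convergence to equilibrium does not settle the question, because the sampled chains can mix arbitrarily slowly and oscillate while they do.

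### 1.1 OUR CONTRIBUTION

We answer the question up to absolute constants. Consider discrete-time models on $N\ge4$ states whose cycles have length at most $K$, where $2\le K\le N$. Let $16\le H\le\infty$, $\varepsilon\le1/8$ and $\delta\le1/64$. The worst-case number of samples needed for error $\varepsilon$ at all horizons up to $H$, with probability $1-\delta$, has order

$$
\frac1{\varepsilon^2}\left(\log\frac{\min\{N,H\}}{\delta}+\min\left\{\frac K{\log K},\ \frac{\log H}{\log\log H}\right\}\right). \tag{1}
$$

The original guarantee therefore extends to all horizons, at the cost of a constant factor, when cycles have length $O(\log N\log\log N)$. In continuous time, it extends on every graph. On general graphs in discrete time, $\log N$ must be replaced by $N/\log N$. Formula (1) also shows that this full cost appears only at horizons exponential in $N$.

The upper bound rests on a structure theorem for an arbitrary finite Markov chain (Section 4). The lower bounds come from two explicit families of models (Section 5).

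**A Note on Terminology.** Cycles are simple and directed. The statement of Proposition 2 of Maystre et al. does not name its norm, and we take it to be Euclidean. Our lower bounds already hold for the largest coordinate, so (1) holds in every $\ell_p$ norm with $p\ge2$.

## 2 RELATED WORK

**Concentration at One Horizon.** Averages of bounded Euclidean vectors concentrate at a dimension-free rate [Pinelis, 1994]. It is thus known that one horizon needs only $O(\varepsilon^{-2}\log(1/\delta))$ samples, and $H$ horizons only $O(\varepsilon^{-2}\log(H/\delta))$. This is the best earlier bound for our problem that we know of.

**Uniform Bands.** The inequality of Dvoretzky et al. [1956] controls an empirical survival curve at all times. Kontorovich and Weiss [2014] prove inequalities of this type for dependent observations along one geometrically ergodic chain. In our problem the chains themselves are sampled, and the supremum is over their powers.

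**Periodicity.** Cycles of distinct prime lengths are a standard device for automata over one letter [Chrobak, 1986]. The order $\log H/\log\log H$ appears as the VC dimension of divisibility in Helmbold et al. [1992]. Our prime-cycle model and the first step of Lemma 3 use these ideas. The additional difficulty here is that a stochastic matrix can be nearly periodic in different ways on different time scales.

**Stochastic Matrices and Linear Systems.** Dmitriev and Dynkin [1946] locate the eigenvalues of stochastic matrices by studying polygons in the complex plane. Lemma 1 adapts their argument to approximate eigenvectors. We combine it with an inequality of Boyd and Doyle [1987] and a theorem on directed graphs of Chvátal and Lovász [1974].

## 3 STATISTICAL MODELS

We fix notation, describe the two models, and relate them to survival analysis.

### 3.1 PRELIMINARIES

The states are $[N]=\{1,\dots,N\}$ with $N\ge2$, and $\mathcal G$ is the directed graph of admissible transitions. Distributions are row vectors, $\boldsymbol e_j$ is the $j$th unit vector, and $\|\cdot\|$ is the Euclidean norm. The letters $C,c$ denote positive absolute constants that may change from line to line.

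For $H\in\{2,3,\dots,\infty\}$, let $\omega(\mathcal G,H)$ be the largest size of a set of primes whose product is at most $H$ and each of which divides the length of some cycle of $\mathcal G$. Define $\omega(K,H)$ likewise, using the primes up to $K$. If no cycle of $\mathcal G$ is longer than $K$, then $\omega(\mathcal G,H)\le\omega(K,H)$. For $K\ge2$ and $H\ge16$, Chebyshev's estimates give

$$
\omega(K,H)\asymp\min\{K/\log K,\ \log H/\log\log H\}.
$$

### 3.2 DISCRETE-TIME MODEL

A model consists of an initial distribution $\boldsymbol\pi_0$ and a *mixing distribution* on stochastic matrices $\boldsymbol\Theta$ supported on $\mathcal G$. Maystre et al. use independent generalized Dirichlet rows, which include independent Dirichlet rows. Given independent samples $\boldsymbol\Theta_1,\dots,\boldsymbol\Theta_L$, set

$$
\boldsymbol\pi^\star_T=\mathbf E[\boldsymbol\pi_0\boldsymbol\Theta^T],\qquad
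\hat{\boldsymbol\pi}_T=\frac1L\sum_{\ell=1}^L\boldsymbol\pi_0\boldsymbol\Theta_\ell^T,\qquad
\Delta_H=\sup_{0\le T\le H}\|\hat{\boldsymbol\pi}_T-\boldsymbol\pi_T^\star\|.
$$

Here $\hat{\boldsymbol\pi}_T$ is the output of their Algorithm 1.

### 3.3 CONTINUOUS-TIME MODEL

The mixing distribution is now on generators $\boldsymbol\Lambda$. We replace $\boldsymbol\Theta^T$ by $e^{T\boldsymbol\Lambda}$ and take the supremum over real $T\ge0$. Maystre et al. use independent gamma transition rates.

### 3.4 CONNECTION TO SURVIVAL MODELS

With two states, one of them absorbing, each sampled chain defines a survival curve. Draw one absorption time from each chain. The Dvoretzky–Kiefer–Wolfowitz inequality and Jensen's inequality then give $\mathbf E\Delta_\infty\le C/\sqrt L$. This argument uses monotonicity in time, which fails for general multistate models.

## 4 PREDICTIVE STATE DISTRIBUTION

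We begin with the upper bound. It makes no assumption on mixing times or on the size of the transition probabilities. All proofs are in the appendices.

**Theorem 1.** *For every discrete-time model, every $2\le H\le\infty$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\Delta_H\le C\sqrt{\frac{\log\min\{N,H\}+\omega(\mathcal G,H)+\log(1/\delta)}L}.
$$

All three terms are needed in the worst case, even within the original model.

**Theorem 2.** *Let $N\ge4$, $1\le K\le N$, $2\le H\le\infty$, $0<\varepsilon\le1/8$ and $0<\delta\le1/64$. Suppose that*

$$
1\le L\le c\,\varepsilon^{-2}\big(\log\min\{N,H\}+\omega(K,H)+\log(1/\delta)\big).
$$

*Then some model on $N$ states, with independent Dirichlet rows and no cycle longer than $K$, has $\mathbf P[\Delta_H>\varepsilon]>\delta$.*

These two theorems give (1). In continuous time, the primes play no role.

**Theorem 3.** *For every continuous-time model and every $\delta\in(0,1)$, we have $\Delta_\infty\le C\sqrt{\log(N/\delta)/L}$ with probability at least $1-\delta$. Conversely, if $N\ge4$, $0<\varepsilon\le1/8$, $\delta\le1/64$ and $1\le L\le c\,\varepsilon^{-2}\log(N/\delta)$, then some model on $N$ states with independent gamma rates has $\mathbf P[\Delta_\infty>\varepsilon]>\delta$.*

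One might hope to avoid the cost $N/\log N$ by importance sampling, by quadrature, or by fitting the components. The next result rules this out.

**Theorem 4.** *Let $k\asymp N/\log N$ be the number of primes in $(N/2,N]$. There is a discrete-time model on $[N]$ with independent Dirichlet rows and the following property. Every mixture of at most $k/2$ Markov chains on $[N]$, with arbitrary weights, transition matrices and initial distributions, has error greater than $1/5$ at some horizon.*

**Structure of a Single Chain.** To prove Theorem 1, we describe the state distribution of a chain by a periodic pattern that changes little in total. A *table* with moduli $(q_a)$ is a finite family $W=(W^a)$ of real matrices. The rows of $W^a$ are indexed by the residues modulo $q_a$, and its columns by $[N]$. Define

$$
W[T]=\sum_aW^a(T\bmod q_a,\cdot),\qquad
\|W\|_*=\sum_a\max\Big\{\max_r\sum_j|W^a(r,j)|,\ \max_j\sum_r|W^a(r,j)|\Big\}.
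$$

**Theorem 5.** *Let $\boldsymbol\Theta$ be a stochastic matrix supported on $\mathcal G$, and let $\boldsymbol\pi_T=\boldsymbol\pi_0\boldsymbol\Theta^T$. There are tables $W_0,W_1,\dots$ with common moduli, each dividing the length of a cycle of $\mathcal G$, such that*

$$
\boldsymbol\pi_T=W_T[T],\qquad\|W_T\|_*\le9,\qquad\sum_{T\ge0}\|W_{T+1}-W_T\|_*\le10^3N^{19}. \tag{2}
$$

Only the logarithm of the last bound enters Theorem 1, so we have not optimized it. The middle bound multiplies the error, so it must be independent of $N$.

## 5 WORST-CASE MODELS

Two families of models give the lower bounds. In both, $\gamma>0$ is small and unused states are isolated and absorbing.

**Successive Branches.** The states are $b_1,\dots,b_{n+1}$, together with $i^+$ and $i^-$ for $i\le n$. The chain starts at $b_1$. From $b_i$, it moves to $i^+$ with probability $\theta_i$ and to $i^-$ otherwise, and then to $b_{i+1}$. The state $b_{n+1}$ is absorbing. The $\theta_i$ are independent with law $\mathrm{Beta}(\gamma p,\gamma(1-p))$, for some $p\in(0,1)$. At time $2i-1$, state $i^+$ has probability $\theta_i$. The curve thus contains $n$ independent estimation problems, which produces the logarithmic terms.

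**Prime Cycles.** Let $\mathcal P$ be a set of $k$ primes. The states are $1,\dots,\max\mathcal P$, and the chain starts at $1$. Each state $i\ge2$ moves to $i-1$. State $1$ moves to a state in $\mathcal P$, with probabilities drawn from $\mathrm{Dirichlet}(\gamma,\dots,\gamma)$.

As $\gamma\to0$, each sampled chain follows a single cycle, whose length $p$ is uniform on $\mathcal P$. It occupies state $1$ at time $T$ exactly when $p$ divides $T$. For $S\subseteq\mathcal P$, the horizon $T=\prod_{p\in S}p$ therefore measures the fraction of sampled chains whose cycle length lies in $S$. Accuracy at all these horizons amounts to estimating a distribution on $k$ points in total variation.

## 6 CONCLUSION

We have determined, up to constants, how many sampled chains are needed in the worst case to reproduce the predictive curve of an infinite mixture. Logarithmically many in $N$ suffice in continuous time and on graphs with short cycles. General discrete-time models need almost linearly many.

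Our worst-case models describe very heterogeneous populations. We do not know the sharp rate when all Dirichlet parameters are at least one. The joint dependence on $N$ and $\varepsilon$ for optimally chosen components also remains open.

## A PROOF OF THE STRUCTURE THEOREM

We use two published results.

- **Boyd and Doyle [1987].** If $R(z)=\sum_{n\ge0}r_nz^n$ is a ratio of polynomials of degree at most $N$ with no pole in $|z|\le1$, then $\sum_n|r_n|\le(2N+1)\max_{|z|=1}|R(z)|$.
- **Chvátal and Lovász [1974].** Every finite loopless directed graph has a vertex set $A$, with no arc between its members, that every vertex can reach by a path of at most two arcs.

Let $(X_T)$ be the chain, and let $u_j(T)=\mathbf P[X_T=j]$. Extend all sequences by zero to negative times, and write

$$
V_m(u)=\sum_{T\in\mathbb Z}|u(T+m)-u(T)|.
$$

Then $V_{-m}=V_m$, $V_{m+m'}\le V_m+V_{m'}$ and $V_m(u)\le2\|u\|_1$. For convolutions, $V_m(u*f)\le V_m(u)\|f\|_1$.

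### A.1 STATES WITH A LIKELY RETURN

**Lemma 1.** *Let $P$ be an $N\times N$ stochastic matrix and let $0<|\phi|\le1/(2N)$. For all $v\in\mathbb C^N$,*

$$
\|e^{\mathrm i\phi}v-Pv\|_\infty\ge\frac{|\phi|}{12\pi N^2}\|v\|_\infty.
$$

*Proof.* Normalize $\|v\|_\infty=1$ and call the left side $\eta$. We may assume $\eta\le|\phi|/(8\pi)$. The function $h(\theta)=\max_j\operatorname{Re}(e^{\mathrm i\theta}v_j)$ is $2\pi$-periodic and $1$-Lipschitz, with maximum $1$. Since $P$ averages coordinates,

$$
h(\theta+\phi)\le h(\theta)+\eta. \tag{3}
$$

From any $\theta$, at most $2\pi/|\phi|$ steps of size $\phi$ lead to within $|\phi|\le1/4$ of a maximizer. Hence $h\ge1/2$ everywhere.

The difference $h(\theta+\phi)-h(\theta)$ integrates to zero over the circle. By (3), its absolute value integrates to at most $4\pi\eta$. Put $k=\lfloor1/(N|\phi|)\rfloor$ and $s=k|\phi|\in[1/(2N),1/N]$. By the triangle inequality,

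$$
\int_0^{2\pi}|2h(\theta)-h(\theta+s)-h(\theta-s)|\,d\theta\le8\pi k\eta.
$$

The convex hull of the $v_j$ has at most $N$ extreme points. So a single index $j$ attains the maximum defining $h$ throughout some arc of length at least $2\pi/N$. When $[\theta-s,\theta+s]$ lies in this arc, the integrand equals $2(1-\cos s)h(\theta)\ge s^2/3$. Such $\theta$ have measure at least $4/N$. Therefore $\eta\ge s|\phi|/(6\pi N)\ge|\phi|/(12\pi N^2)$. ∎

**Lemma 2.** *If $m\ge1$ and $(\boldsymbol\Theta^m)_{jj}\ge\kappa>0$, then $V_m(u_j)\le100mN^3/\kappa$.*

*Proof.* Put $P=\boldsymbol\Theta^m$ and fix $0\le r<m$. Let $a_n=u_j(r+nm)$ and

$$
R(z)=\sum_{n\ge0}(a_n-a_{n-1})z^n=(1-z)\big(\boldsymbol\pi_r(I-zP)^{-1}\big)_j.
$$

By Cramer's rule, $R$ is a ratio of polynomials of degree at most $N$. For $0<|\phi|\le1/(2N)$, Lemma 1 gives $|R(e^{\mathrm i\phi})|\le12\pi N^2$.

For the other angles, use the renewal identity $\sum_na_nz^n=U(z)/(1-F(z))$ on $|z|<1$. Here $U$ and $F$ are the generating functions of the possibly infinite first hitting and first return times of $j$ under $P$. We have $|U|\le1$ and $\operatorname{Re}(1-F(z))\ge\kappa(1-\operatorname{Re}z)$. Taking radial limits, for $1/(2N)\le|\phi|\le\pi$,

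$$
|R(e^{\mathrm i\phi})|\le\frac2{\kappa|1-e^{\mathrm i\phi}|}\le\frac{2\pi N}\kappa.
$$

So $R$ has no pole on the closed disc and is bounded by $12\pi N^2/\kappa$ on the circle. The Boyd–Doyle inequality gives $\sum_n|a_n-a_{n-1}|\le100N^3/\kappa$. Now sum over $r$. ∎

### A.2 PROOF OF THEOREM 5

**Step 1: Anchors.** Draw an arc from $i$ to $j\ne i$ if the chain started at $i$ visits $j$ within $N$ steps with probability at least $1/N$. Let $A$ be a Chvátal–Lovász set of this graph, and call its members *anchors*. From any state, the chain hits $A$ within $2N$ steps with probability at least $N^{-2}$. The expected hitting time of $A$ is therefore at most $2N^3$.

The *label* at time $T$ is the last anchor visited up to and including time $T$, or $\circ$ if there is none. Let $x^a_j(T)$ be the probability that $X_T=j$ and the label is $a$. Then $u_j=\sum_ax_j^a$, where the sum includes $\circ$, and $\sum_j\|x^\circ_j\|_1\le2N^3$. For an anchor $a$,

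$$
x_j^a=u_a*f_{aj},\qquad f_{aj}(s)=\mathbf P_a[X_s=j,\ X_1,\dots,X_s\notin A].
$$

Let $\rho_{aj}$ be the probability that the chain started at $a$ hits $j$ before returning to $a$, with $\rho_{aa}=1$. The hitting-time bound and the strong Markov property give

$$
\sum_j\|f_{aj}\|_1\le3N^3,\qquad\|f_{aj}\|_1\le3N^3\rho_{aj}. \tag{4}
$$

**Step 2: Moduli.** Put $\kappa=N^{-5}$. Call $m\in[N]$ a *lag* of the anchor $a$ if some state $j$ has $\rho_{aj}\ge\kappa$ and $(\boldsymbol\Theta^m)_{jj}\ge\kappa$.

Some lag is the length of a cycle. To see this, start at $a$ and consider the first repetition $X_s=X_{s+m}=j$, which occurs by time $N$. Some triple $(s,m,j)$ has probability at least $N^{-3}$. For this triple, $m$ is a cycle length and $(\boldsymbol\Theta^s)_{aj}(\boldsymbol\Theta^m)_{jj}\ge N^{-3}$. If $j\ne a$, a union bound over the time of the last visit to $a$ before $j$ is first hit gives $(\boldsymbol\Theta^s)_{aj}\le N\rho_{aj}$. In either case $\rho_{aj}\ge N^{-4}$, so $m$ is a lag.

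Let $q_a$ be the greatest common divisor of the lags of $a$, and set $q_\circ=1$. Each modulus divides a cycle length.

**Step 3: Variation.** Let $m$ be a lag of $a$, witnessed by $j$. Lemma 2 gives $V_m(u_j)\le100N^9$. If $j\ne a$, split paths at their last visit to $j$. This gives $u_a=b+u_j*f$, where

$$
b(T)=\mathbf P[X_T=a,\ X_0,\dots,X_T\ne j],\qquad f(s)=\mathbf P_j[X_s=a,\ X_1,\dots,X_s\ne j].
$$

Both $\|b\|_1$ and $\|f\|_1$ are expected numbers of visits to $a$ before a visit to $j$. Both are thus at most $1/\rho_{aj}\le N^5$. Whether or not $j=a$, we obtain $V_m(u_a)\le101N^{14}$.

Fix one lag $m$. The lags generate a subgroup of $\mathbb Z/m\mathbb Z$ containing $q_a$. So $q_a$ is congruent modulo $m$ to a sum of fewer than $m$ lags, and it differs from that sum by $km$ with $|k|\le N$. Thus $q_a$ is a signed sum of at most $2N$ lags, and $V_{q_a}(u_a)\le202N^{15}$. By (4),

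$$
\sum_{a\in A\cup\{\circ\}}\sum_jV_{q_a}(x_j^a)\le606N^{19}+4N^3\le10^3N^{19}. \tag{5}
$$

Define $W_t^a(r,j)=x_j^a(T)$, where $T$ is the unique time in $[t,t+q_a)$ congruent to $r$ modulo $q_a$. Then $W_t[t]=\boldsymbol\pi_t$. From $t$ to $t+1$, only one row of $W^a_t$ changes, and its entries go from $x_j^a(t)$ to $x_j^a(t+q_a)$. Since $\|\cdot\|_*$ is at most the sum of the absolute entries, (5) gives the last bound in (2).

**Step 4: Size.** Let $w_a$ be the probability that label $a$ occurs during $[t,t+N)$. After the first anchor visit in this window, any other given anchor is visited within $N$ steps with probability less than $1/N$. Counting the label at time $t$, the first anchor visited, and all other anchors, we get $\sum_aw_a\le3$.

Every row sum of $W_t^a$ is at most $w_a$, and every column sum of $W_t^\circ$ is at most $w_\circ$. For an anchor $a$, the sum of column $j$ is the expected number of times in $[t,t+q_a)$ with state $j$ and label $a$. There are two cases.

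- If $\rho_{aj}\ge\kappa$, then $(\boldsymbol\Theta^m)_{jj}<\kappa$ for $0<m<q_a$, because no lag is smaller than $q_a$. The strong Markov property at the first time counted bounds the sum by $w_a(1+N\kappa)\le2w_a$.
- If $\rho_{aj}<\kappa$, then (4) bounds the sum by $N\|f_{aj}\|_1\le3/N$.

There are at most $N$ anchors, so $\|W_t\|_*\le2\sum_aw_a+3\le9$. ∎

## B PROOFS OF THE UPPER BOUNDS

Let $g_1,\dots,g_L$ be independent standard Gaussians, and write $g(I)=\sum_{\ell\in I}g_\ell$. We use the following standard facts [see Boucheron et al., 2013].

- **Sauer.** A family of VC dimension at most $d$, where $d\ge1$, has at most $(en/d)^d$ traces on $n\ge d$ points.
- **Dudley.** For such a family of subsets of $[L]$, $\mathbf E\max_I|g(I)|\le C\sqrt{Ld}$.
- **Gaussian concentration.** A $\sigma$-Lipschitz function of $g$ exceeds its mean by $\sigma\sqrt{2x}$ with probability at most $e^{-x}$.
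- **Bounded differences.** A function of $L$ independent samples that changes by at most $\sqrt2/L$ when one sample changes exceeds its mean by $\sqrt{x/L}$ with probability at most $e^{-x}$.

Fix a set $\mathcal Q$ of moduli and a horizon $H$. Let $\omega$ be the largest size of a set of primes, each dividing a member of $\mathcal Q$, whose product is at most $H$.

### B.1 DETERMINISTIC TRAJECTORIES

A *rotor* is a map $y:\mathbb Z\to[N]\cup\{\bot\}$ such that, for each $j\in[N]$, the set $y^{-1}(j)$ is empty or is one residue class with modulus in $\mathcal Q$. An *$M$-piece rotor* agrees with some rotor on each of at most $M$ intervals partitioning the nonnegative integers. Set $\boldsymbol e_\bot=0$.

**Lemma 3.** *For any $M$-piece rotors $y_1,\dots,y_L$,*

$$
\mathbf E\sup_{T\le H}\Big\|\sum_\ell g_\ell\boldsymbol e_{y_\ell(T)}\Big\|\le C\sqrt{L(\omega+\log(MN))}.
$$

*Proof.* **Residue classes.** Each time $T\le H$ selects the residue classes, with moduli in $\mathcal Q$, that contain it. We claim that this family has VC dimension at most $d=\omega+1$.

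Suppose it shatters $n\ge2$ classes with moduli $q_1,\dots,q_n$. Choose $T_0$ in all of them, and $T_i$ in all but the $i$th. Then $T_i-T_0$ is divisible by every $q_k$ with $k\ne i$, but not by $q_i$. So some prime $r_i$ divides $q_i$ to a higher power than it divides any other $q_k$. These primes are distinct, and $r_2\cdots r_n$ divides $T_1-T_0\ne0$. Hence $n-1\le\omega$.

**Sets of states.** For $S\subseteq[N]$ of size $s\ge1$, let $\mathcal F_S$ consist of the sets $\{\ell:y_\ell(T)\in S\}$ with $T\le H$. Suppose that $\mathcal F_S$ shatters $n\ge d$ indices. Their trajectories cut time into at most $nM$ intervals. On each interval, the trace is determined by the membership of $T$ in at most $ns$ residue classes. Sauer's bound gives

$$
2^n\le nM(ens/d)^d.
$$

So $\mathcal F_S$ has VC dimension at most $CD\log(2s)$, where $D=d+\log M$.

For $i\ge0$, consider the maximum of $|g(I)|$ over $I\in\mathcal F_S\cup\{\emptyset\}$ with $|I|\le2^{-i}L$. It is $\sqrt{2^{-i}L}$-Lipschitz, and its mean is at most $C\sqrt{LD\log(2s)}$. For $u>0$, apply Gaussian concentration with $x=u+i+2s\log N$, and take a union bound over $S$ and $i$. The total failure probability is at most $2e^{-u}$.

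Given a nonempty $I$, choose $i$ with $2^{-i-1}L<|I|\le2^{-i}L$, and note that $i2^{-i}\le1$. Outside the failure event, we get

$$
g(I)^2\le C\big(LD\log(2s)+Lu+|I|\,s\log N\big)\quad\text{for all }S\text{ and all }I\in\mathcal F_S. \tag{6}
$$

**Euclidean norm.** Assume (6), fix $T$, and put $Z=\sum_\ell g_\ell\boldsymbol e_{y_\ell(T)}$. Sort the positive coordinates of $Z$ in decreasing order. Split them into blocks $S_0,S_1,\dots$ of sizes $1,2,4,\dots$, the last possibly shorter. The sets $I_k=\{\ell:y_\ell(T)\in S_k\}$ are disjoint, and $\sum_{j\in S_k}Z_j=g(I_k)$. Each coordinate in $S_{k+1}$ is at most $2^{-k}g(I_k)$. Thus

$$
\sum_{j:Z_j>0}Z_j^2\le3\sum_k2^{-k}g(I_k)^2\le C\sum_k\Big(2^{-k}L\big(D(k+1)+u\big)+|I_k|\log N\Big)\le CL(D+u+\log N).
$$

The negative coordinates obey the same bound. It holds for all $T\le H$ at once, and integrating the tail in $u$ finishes the proof. ∎

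### B.2 FROM TABLES TO TRAJECTORIES

**Lemma 4.** *Suppose that each of $L$ fixed curves $(\boldsymbol\pi_{\ell,T})_{T\ge0}$ has a representation (2) with moduli in $\mathcal Q$. Then*

$$
\mathbf E\sup_{T\le H}\Big\|\sum_\ell g_\ell\boldsymbol\pi_{\ell,T}\Big\|\le C\sqrt{L(\omega+\log N)}.
$$

*Proof.* By the Birkhoff–von Neumann theorem, a nonnegative matrix with row and column sums at most one is a convex combination of $0/1$ matrices with at most one $1$ in each row and column. If the rows are indexed by residues modulo $q\in\mathcal Q$, each such $0/1$ matrix defines a rotor.

Let $W$ be a table with $\|W\|_*\le\lambda$. Pick a block with probability equal to its contribution to $\|W\|_*$ divided by $\lambda$, and pick no block with the remaining probability. Apply the theorem to the positive and negative parts of the block, divided by that contribution. This yields random rotors $y^+,y^-$ with

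$$
W[T]=\lambda\,\mathbf E[\boldsymbol e_{y^+(T)}-\boldsymbol e_{y^-(T)}]\quad\text{for all }T. \tag{7}
$$

Now take the tables $(W_t)$ of one curve, and put $V=10^3N^{19}$. For $k\ge0$, define a step function $W^{(k)}_t$ that starts at $W_0$ and resets to $W_t$ whenever it would otherwise be more than $2^{-k}$ from $W_t$. It resets at most $2^kV$ times. With $W^{(-1)}=0$,

$$
W_t=\sum_{k\ge0}\big(W_t^{(k)}-W_t^{(k-1)}\big).
$$

The $k$th summand has norm at most $9\cdot2^{-k}$ and is constant on each of at most $2^{k+2}V$ intervals. Applying (7) on every interval gives random $2^{k+2}V$-piece rotors such that

$$
\boldsymbol\pi_{\ell,T}=\sum_{k\ge0}9\cdot2^{-k}\,\mathbf E\big[\boldsymbol e_{y^+_{\ell,k}(T)}-\boldsymbol e_{y^-_{\ell,k}(T)}\big].
$$

Take these rotors independent of $g$. Jensen's inequality and Lemma 3 bound the required expectation by

$$
C\sum_k2^{-k}\sqrt{L(\omega+k+\log N)}\le C\sqrt{L(\omega+\log N)}.\qquad∎
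$$

### B.3 PROOFS OF THEOREM 1 AND THE UPPER BOUND IN THEOREM 3

Suppose first that $H\le N$. At each horizon, the expected squared error is at most $1/L$. Bounded differences and a union bound give $\Delta_H\le(1+\sqrt{\log(H/\delta)})/\sqrt L$ with probability at least $1-\delta$.

Now let $H>N$. Gaussian symmetrization gives

$$
\mathbf E\Delta_H\le\frac CL\,\mathbf E\sup_{T\le H}\Big\|\sum_\ell g_\ell\boldsymbol\pi_0\boldsymbol\Theta_\ell^T\Big\|.
$$

Condition on the matrices, and apply Theorem 5 and Lemma 4 with $\mathcal Q$ the set of divisors of cycle lengths. We get $\mathbf E\Delta_H\le C\sqrt{(\omega(\mathcal G,H)+\log N)/L}$. Bounded differences, applied to $\Delta_H$, proves Theorem 1.

In continuous time, symmetrize in the same way and condition on the generators. For all large $n$, every diagonal entry of every $e^{2^{-n}\boldsymbol\Lambda_\ell}$ is at least $1/2$. By Lemma 2, each curve has total $\ell_1$ variation at most $200N^4$ along the grid $2^{-n}\mathbb N$. It therefore satisfies (2) on this grid, with one block of modulus $1$. Lemma 4 applies with $\omega=0$, and its bound does not depend on $n$. Continuity and monotone convergence give $\mathbf E\Delta_\infty\le C\sqrt{(\log N)/L}$. Bounded differences finishes the proof. ∎

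## C PROOFS OF THE LOWER BOUNDS

Let $\boldsymbol w$ be a positive vector. As $\gamma\to0$, $\mathrm{Dirichlet}(\gamma\boldsymbol w)$ converges weakly to the law that picks the $i$th vertex of the simplex with probability proportional to $w_i$. State probabilities at a fixed horizon are bounded continuous functions of $\boldsymbol\Theta$. So the largest error over any finite set of horizons and states converges in distribution. If the limiting error exceeds $\varepsilon$ with probability greater than $\delta$, the same holds for small $\gamma>0$. We may thus work in the limit.

### C.1 PROOF OF THEOREM 2

**Successive branches.** Take $n=\min\{\lfloor(N-1)/3\rfloor,\lfloor H/2\rfloor\}$, so that $n\ge\min\{N,H\}/6$. In the limit, the errors at the states $i^+$ and times $2i-1$ are $n$ independent copies of $|\hat p-p|$, where $\hat p$ is the mean of $L$ Bernoulli$(p)$ variables.

The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(Q\|P)}$ for any laws $P,Q$ and event $E$ [see Tsybakov, 2009]. Apply it to the samples with $p=1/2$ and $p=1/2+3\varepsilon$, and to $E=\{\hat p>1/2+3\varepsilon/2\}$. The divergence is at most $36L\varepsilon^2$. Hence one of these two values of $p$ has

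$$
\mathbf P[|\hat p-p|>\varepsilon]\ge\tfrac14e^{-36L\varepsilon^2}.
$$

Use that value. If $36L\varepsilon^2<\log(n/(8\delta))$, then some error exceeds $\varepsilon$ with probability at least $1-e^{-2\delta}>\delta$. Put $J=\log\min\{N,H\}+\log(1/\delta)$. Since $\delta\le1/64$, we have $\log(n/(8\delta))\ge J/15$. This model therefore covers every $L<J/(540\varepsilon^2)$.

**Prime cycles.** Suppose that $k=\omega(K,H)\ge2$, and let $\mathcal P$ be the first $k$ primes. Every product of a subset of $\mathcal P$ is at most $H$. By Section 5, the largest limiting error at state $1$ over these horizons is

$$
\tau=\frac1{2L}\sum_{p\in\mathcal P}|Y_p|,
$$

where $Y_p$ is the number of samples with cycle length $p$, minus $L/k$. If $L\le k/2$, at least half of the primes are never sampled, so $\tau\ge1/2$.

Otherwise, $\sigma^2=\operatorname{Var}Y_p\ge L/(2k)\ge1/4$, and $\mathbf EY_p^4\le3\sigma^4+\sigma^2\le7\sigma^4$. Hölder's inequality gives $\mathbf E|Y_p|\ge\sigma/\sqrt7$. Also, $\mathbf E(\sum_p|Y_p|)^2\le k^2\sigma^2$. By the Paley–Zygmund inequality, with probability at least $1/28>\delta$,

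$$
\tau\ge\frac{k\sigma}{4\sqrt7\,L}>\frac1{15}\sqrt{\frac kL}.
$$

This model therefore covers every $L\le k/(225\varepsilon^2)$.

Use the first model if $\omega(K,H)\le J$ and the second otherwise, noting that $J>1$. This proves the theorem with $c=1/1100$. ∎

### C.2 PROOF OF THE LOWER BOUND IN THEOREM 3

Use the graph of successive branches with $n=\lfloor(N-1)/3\rfloor$, and choose $p$ and $\gamma$ as in Appendix C.1. Give the two edges out of $b_i$ rates with laws $\mathrm{Gamma}(\gamma p,1)$ and $\mathrm{Gamma}(\gamma(1-p),1)$. The resulting branching probabilities $\theta_i$ are independent and have the same beta law as before.

Give each edge out of $i^\pm$ a rate equal to $R^{-2i}$ times an independent standard exponential variable. This is again a gamma law.

Fix the underlying random variables and let $R\to\infty$. The time to reach $\{i^+,i^-\}$ is $O(R^{2i-2})$ in probability, and the holding time there has order $R^{2i}$. So the probability of $i^+$ at time $R^{2i-1}$ tends to $\theta_i$. Its mean converges too, by bounded convergence. The errors at these $n$ times thus converge to those of the discrete-time model, and the bound of Appendix C.1 holds for large $R$. ∎

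### C.3 PROOF OF THEOREM 4

Use prime cycles with $\mathcal P$ the set of primes in $(N/2,N]$. As $\gamma\to0$, the probability of state $1$ at time $T$ tends to

$$
f(T)=\frac1k\,\big|\{p\in\mathcal P:p\text{ divides }T\}\big|.
$$

Suppose the claim fails for every $\gamma>0$. The parameters of mixtures with $\lfloor k/2\rfloor$ components form a compact set. Passing to a subsequence as $\gamma\to0$, we obtain one such mixture whose probability $h(T)$ of state $1$ satisfies $|h(T)-f(T)|\le1/5$ for all $T$.

A closed communicating class of period $q$ has at least $q$ states. So each component has at most one closed class whose period is divisible by a member of $\mathcal P$, and that period equals the prime. Let $Q$ be the least common multiple of the periods of all closed classes of all components. At least $k/2$ members of $\mathcal P$ do not divide $Q$.

The sequence $h(nQ)$ converges as $n\to\infty$. However, $f(nQ)=1$ when every member of $\mathcal P$ divides $n$, and $f(nQ)\le1/2$ when none does. Both cases occur for arbitrarily large $n$. Hence $\sup_T|h(T)-f(T)|\ge1/4$, a contradiction. ∎
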